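# The Exchange Rate Between Accuracy and Size in Monotone Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We study how much size a bit of accuracy saves, in the worst case, in feedforward networks with nonnegative weights, arbitrary nondecreasing activation functions and unrestricted depth. Size is the number of edges. Consider the monotone boolean functions of $n$ variables whose passage from 0 to 1 is confined to $g+1$ consecutive levels of the cube. For $\sqrt n\le g=o(n)$ we show that, with $b$ bits of accuracy, the hardest of them has size $\max\{2^{n-b},\binom ng^{1/2}\}^{1+o(1)}$. With unlimited accuracy the square root law holds whenever $g\to\infty$ and $g=o(n)$, and it reads $n^{g/2\pm O(1)}$ for fixed $g$. For the class of all monotone functions the worst-case size is $2^{n-b+o(n)}$ when $b\le0.65n$. In particular, every monotone function has a monotone real circuit of size $O(1.273^n)$, improving the bound $1.5^{n+o(n)}$. The lower bounds are nonconstructive.*

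**Keywords**—Neural networks, Accuracy, Monotone real circuits, Circuit size, Slice functions, Communication complexity.

## 1. INTRODUCTION

A neuron passes on a number where a boolean gate passes on a bit. It is natural to ask what the extra digits are worth, and whether they eventually become useless. Shawe-Taylor, Anthony and Kern (1992) studied networks with arbitrary monotonic activation functions, limited fan-in and $b$ bits of accuracy, and placed the resulting classes between $NC_k$ and $AC_k$. They ended by asking whether some restriction on fan-in makes computational power independent of accuracy.

Their first step removes negative weights by supplying the complement of each input. All legal input vectors then have the same number of ones. Results of Rosenbloom (1997) and Hrubeš and Pudlák (2018) imply that, with unlimited accuracy, every boolean function then has a polynomial size network of fan-in two. So no such restriction exists in general. We therefore keep the weights nonnegative and withhold the complements. Here accuracy does reach a point of saturation, and our purpose is to locate it.

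With unlimited accuracy these networks are, up to a factor $O(n)$ in size, the *monotone real circuits* used in proof complexity (Hrubeš & Pudlák, 2018). Pudlák (1997) and Haken and Cook (1999) proved lower bounds of the form $2^{n^{\epsilon}}$ for particular functions. Worst-case size is less well understood. For monotone boolean circuits it is $2^{n-o(n)}$ (see Pippenger, 1978), but counting fails for real circuits, because Rosenbloom showed that they compute every slice function in linear size. The best general upper bound known to us is $1.5^{n+o(n)}$, due to Applebaum, Beimel, Nir, Peter and Pitassi (2022). It derives from constructions for secret sharing (Liu & Vaikuntanathan, 2018; Applebaum & Nir, 2021), a subject in which functions confined to a band of levels play a central part.

Write $|x|$ for the number of ones in $x$. A monotone function $f$ has *gap at most $g$* if $|y|\le|x|+g$ whenever $f(x)=1$ and $f(y)=0$. Slice functions are the case $g=0$. Let $S(n,g,b)$ be the size needed by the hardest function of gap at most $g$ when $b$ bits of accuracy are allowed. We prove three results.

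1. If $\sqrt n\le g=o(n)$ then, uniformly in $b$,
$$\log S(n,g,b)=(1+o(1))\max\Big\{n-b,\ \tfrac12\log\binom ng\Big\}.$$
To first order, each bit halves the size until the second term is reached, and further bits gain nothing.

2. For all $1\le g\le n/4$,
$$\log S(n,g,\infty)=\frac g2\log\frac ng+O\Big(g\log\log\frac ng+\log n\Big).$$
This extends Rosenbloom's theorem from one level to many, with a matching lower bound.

3. For the class of all monotone functions the worst-case size is $2^{n-b+o(n)}$ whenever $b\le0.65n$. With unlimited accuracy it is at most $\varphi^{n/2+o(n)}=O(1.273^n)$, where $\varphi$ is the golden ratio.

The upper bounds use fan-in two, and the lower bounds allow any fan-in. We do not determine the exponent for the class of all monotone functions at unlimited accuracy.

The square root has a different source in each direction. In the upper bounds, one accurate signal lets both players of the Karchmer–Wigderson game send a message for the price of one message. In the lower bound, we compress a network of unlimited accuracy into a short record, and the square root comes from the eigenvalues of small subgraphs of the cube.

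Section 2 gives the definitions and Section 3 the basic ways of combining networks. Section 4 contains the constructions and Section 5 the lower bounds. The three results are deduced in Section 6, and Section 7 discusses their limits.

## 2. DEFINITIONS

### 2.1. Networks

A *monotone network* is a directed acyclic graph whose sources are variables or the constants 0 and 1. Every other node applies its own nondecreasing activation function to a weighted sum of its predecessors, with nonnegative weights. The output node takes the values 0 and 1. The *size* is the number of edges.

The network has *accuracy $b$* if all weights and activation values are integers in $[0,2^b)$. Rescaling puts the activations in $[0,1]$ if desired. Accuracy $\infty$ allows arbitrary real numbers.

In a *monotone real circuit* each gate is an arbitrary nondecreasing real function of two arguments. By adding one term at a time, a monotone network of size $s$ becomes such a circuit with at most $s$ gates.

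### 2.2. Complexity

Logarithms are to base 2, and vectors are compared coordinatewise. We call $|x|$ the *level* of $x$, and write $x_I$ for the restriction of $x$ to a set $I$ of coordinates.

The number $S(n,g,b)$ is the least $s$ such that every monotone function of $n$ variables with gap at most $g$ has a monotone network of accuracy $b$ and size at most $s$. Every monotone function has gap at most $n$, and we put $S(n,b)=S(n,n,b)$.

### 2.3. Programs

Our constructions are chains of neurons, which we describe as order-preserving branching programs (compare Meka & Zuckerman, 2013).

A *program* makes a number of *passes* over its input $v$, reading $v_1,\dots,v_n$ in each. At each time it has a finite, linearly ordered set of states. There is one initial state, and the final states are $0<1$. A step replaces the state $t$ by $\delta(t,v_i)$. The map $\delta$ may vary from step to step, but must be nondecreasing when pairs are ordered lexicographically, state first. The *width* is the largest number of states at any time. A *$(p,w)$-program* has at most $p$ passes and width at most $w$, where $p\ge1$ and $w\ge2$.

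If the states are numbered from 0, a step is a neuron with weighted sum $2t+v_i$. Hence a $(p,w)$-program gives a monotone network of fan-in two, size at most $2np$ and accuracy $\max\{2,\lceil\log w\rceil\}$.

Idle passes may be added, and a nondecreasing map of the states may be absorbed into the preceding step. Constants, conjunctions and disjunctions of variables have $(1,2)$-programs. One pass can add $|v_I|$ to an integer state.

A function or program *separates* a pair $(X,Y)$ of subsets of $\{0,1\}^n$ if it gives 1 on $X$ and 0 on $Y$. A pair with an empty side is separated by a constant. Complementing the input and reversing the order of the states turns a program into another program. So every construction has a *dual*, with the roles of $X$ and $Y$ exchanged.

## 3. PRELIMINARY RESULTS

An accurate signal can choose which of many programs is run.

**PROPOSITION 3.1.** *Let $T$ be a finite linearly ordered set, and suppose that $f_t$ has a $(p,w)$-program for each $t\in T$. Then $p$ passes of width $|T|w$ suffice to take every state $t\in T$ to the state $(t,f_t(v))$, these pairs being ordered lexicographically.*

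*Proof.* Use the states $(t,u)$ in lexicographic order, where $u$ is a state of the program for $f_t$. If $\delta_t$ is the current step of that program, the map $(t,u,v_i)\mapsto(t,\delta_t(u,v_i))$ is nondecreasing. ■

When the state is an integer we call it the *pointer*. Both $t+f_t(v)$ and $t-1+f_t(v)$ are nondecreasing functions of $(t,f_t(v))$, so either can be taken as the new pointer.

The next proposition supplies the square root. If $X$ is divided into $K'$ parts and $Y$ into $K$ parts, the usual construction of Karchmer and Wigderson (1990) pays for all $KK'$ pairs of parts. We pay for $K+K'$.

**PROPOSITION 3.2.** *Let $X=X_0\cup\dots\cup X_{K'-1}$ and $Y=Y_0\cup\dots\cup Y_{K-1}$. If every pair $(X_\alpha,Y_\beta)$ is separated by a $(p,w)$-program, then $(X,Y)$ is separated by a program with $(K+K')p$ passes and width $2\min\{K,K'\}w$.*

*Proof.* By duality assume $K\le K'$. The pointer ranges over $0,\dots,K$ and starts at 0. For $c=0,\dots,K+K'-2$ make the move
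$$t\leftarrow t+f_{c,t}(v),$$
where $f_{c,t}$ separates $(X_{c-t},Y_t)$. If either index is out of range, let $f_{c,t}=0$. Accept if the pointer ends at $K$.

On $y\in Y_\beta$ we have $f_{c,\beta}(y)=0$ for all $c$, so the pointer never passes $\beta$.

On $x\in X_\alpha$ we claim that the pointer is at least $j$ after $\alpha+j$ moves, for $0\le j\le K$. This is clear for $j=0$. If the pointer equals $j<K$ after $\alpha+j$ moves, the next move uses a separator of $(X_\alpha,Y_j)$ and advances it. The claim follows by induction, and $x$ is accepted. ■

For example, let $n$ be even. Divide the ones of a monotone function $f$ by their first half $\alpha$, and its zeros by their second half $\beta$. If $f(\alpha,\beta)=1$, the corresponding pair is separated by the conjunction "the first half is at least $\alpha$". Otherwise it is separated by the disjunction "the second half is not at most $\beta$". This already gives size $O(n2^{n/2})$.

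The pointer can also move cheaply past possibilities that the input rules out.

**PROPOSITION 3.3.** *Let $u_0,\dots,u_{K-1}$ be the distinct restrictions to $I$ of the members of a nonempty set $Y$, and put*
$$X_t=\{x\in X:x_I\le u_t\},\qquad Y_t=\{y\in Y:y_I=u_t\}.$$
*Suppose that each $x$ lies in at most $\lambda$ of the sets $X_t$, and that each $(X_t,Y_t)$ is separated by a $(p,w)$-program. Then $(X,Y)$ is separated by a program with $(\lambda+1)(p+K)$ passes and width $2Kw$.*

*Proof.* The pointer starts at 0, and the accepting position $K$ is absorbing. A *cheap move* advances the pointer from $t$ to $t+1$ if $v_I\not\le u_t$. This condition is a disjunction and takes one pass. An *expensive move* advances it if the separator of $(X_t,Y_t)$ gives 1. Run $\lambda+1$ phases, each consisting of $K$ cheap moves followed by one expensive move.

On $y\in Y_t$ neither kind of move passes $t$. On $x\in X$ the cheap moves of a phase stop only at $K$ or at some $t$ with $x\in X_t$. In the second case the expensive move passes $t$. That case occurs at most $\lambda$ times, so $x$ is accepted. ■

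In this proposition and in its dual, each of the smaller pairs satisfies $x_I\le y_I$ throughout.

## 4. NETWORK CONSTRUCTION

### 4.1. Limited Accuracy

We divide the coordinates into blocks, as Liu and Vaikuntanathan (2018) do. We then use the idea of Slepian and Wolf (1973) that a short random colour nearly identifies a string to someone who holds a related string. Put
$$R=\min\Big\{\varphi^n,\ \max_{0\le j\le g}\binom nj\Big\}.$$

**PROPOSITION 4.1.** *There is a function $E=E(n)=2^{O(\sqrt{n\log n})}$ with the following property. If $f$ is monotone with gap at most $g$, and $\sqrt R\le P\le2^n$, then $f$ has an $(EP,\ E2^n/P)$-program.*

*Proof.* We may assume that $n$ is large. Let $m=\lceil\sqrt{n\log n}\rceil$, and divide the coordinates into $q=\lceil n/m\rceil$ blocks of sizes $m_j\le m$. Factors $2^{O(m)}$ and $m^{O(q)}$ can be absorbed into $E$.

*Fixing the levels.* Divide both the ones and the zeros of $f$ according to their levels on all the blocks. Each side has at most $(m+1)^q$ parts. By Proposition 3.2 it is enough to treat one pair $(X,Y)$ of nonempty parts.

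Let $X$ have level $a_j$ and $Y$ level $a_j+g_j$ on block $j$. If some $g_j$ is negative, counting that block separates the pair in one pass and width at most $m+1$. So assume that all $g_j\ge0$. Put $a=\sum a_j$ and $\gamma=\sum g_j\le g$, and let
$$D_j=\binom{m_j-a_j}{g_j},\qquad D'_j=\binom{a_j+g_j}{g_j}.$$
On block $j$, a string of level $a_j$ lies below $D_j$ strings of level $a_j+g_j$. A string of level $a_j+g_j$ lies above $D'_j$ strings of level $a_j$. We have
$$\prod_jD_jD'_j\le\binom{n-a}{\gamma}\binom{a+\gamma}{\gamma}\le R^2.\tag{1}$$
The first inequality follows from Vandermonde's identity. For the second, each factor is at most $\binom n\gamma$. Also $\binom N\gamma\varphi^\gamma\le(1+\varphi)^N=\varphi^{2N}$, and the two upper indices sum to $n+\gamma$, so the product is at most $\varphi^{2n}$.

*Sharing out the blocks.* We choose a set $J$ of blocks and integers $\chi_j\le2^{m_j}$, with $\chi_j\ge D_j$ for $j\in J$ and $\chi_j\ge D'_j$ for $j\notin J$. Writing $K=\prod_{j\in J}\chi_j$ and $K'=\prod_{j\notin J}\chi_j$, we want
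$$P\le\max\{K,K'\}\le2^mP.\tag{2}$$

Let $h_j=\log D_j$ and $h'_j=\log D'_j$, with sums $H$ and $H'$. If $H=0$ take all blocks for $J$, and otherwise if $H'=0$ take none. In the remaining case, order the blocks having $h_j+h'_j>0$ by increasing $h_j/(h_j+h'_j)$. Put $\theta=H'/(H+H')$, and let $J$ be the shortest initial segment with $\sum_{j\in J}h_j\ge\theta H$. By the ordering, $\sum_{j\in J}h'_j\ge\theta H'$. By (1),
$$\theta H=(1-\theta)H'\le(H+H')/4\le\tfrac12\log R.$$
So in every case the least permitted values of $\chi_j$ give $K,K'\le2^m\sqrt R\le2^mP$.

If $\max\{K,K'\}<P$, go through the blocks one by one, placing each in $J$ and setting $\chi_j=2^{m_j}$. Each change multiplies $K$ by at most $2^m$ and does not increase $K'$. At the end $K$ would be $2^n$, so we can stop at a point where (2) holds.

*Colouring.* For $j\in J$, give the strings of level $a_j+g_j$ on block $j$ independent random colours from a set of $\chi_j$. Consider two families of sets of these strings:

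- for each string of level $a_j$, the set of strings above it;
- the parts of a fixed partition into at most $\lceil2^{m_j}/\chi_j\rceil$ parts of size at most $\chi_j$.

There are at most $2^{m+1}$ sets, each of size at most $\chi_j$. A given set has $m$ or more members of a given colour with probability at most $1/m!$. Since $2\cdot4^m<m!$, some colouring avoids all these events. Each string of level $a_j$ then lies below at most $m$ strings of any one colour, and each colour is used at most $2m2^{m_j}/\chi_j$ times. For $j\notin J$, colour the strings of level $a_j$ in the dual way.

*Assembly.* Divide $Y$ into $K$ parts by its colours on the blocks in $J$, and $X$ into $K'$ parts by its colours on the other blocks. For each pair of parts, apply Proposition 3.3 or its dual to the blocks in succession, with $\lambda=m$. The pairs reached at the end satisfy $x\le y$ throughout. Since $f$ is monotone, each of them has an empty side.

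Block $j$ changes the bound on passes from $p$ to at most $(m+1)(p+2^m)$, and multiplies the width by at most $4m2^{m_j}/\chi_j$. Each pair of parts is therefore separated with at most $(2m+2)^q2^m$ passes and width at most $2(4m)^q2^n/(KK')$. Proposition 3.2 and (2) now give the result. ■

### 4.2. Narrow Bands

For small $g$ the factor $E$ is too large. We replace it by working with long blocks that have gap one. In this subsection the width is unrestricted.

Say that a pair $(X,Y)$ has *gap $\gamma$ on $I$* if there is an $a$ with $|x_I|=a$ for all $x\in X$ and $|y_I|=a+\gamma$ for all $y\in Y$.

**PROPOSITION 4.2.** *Let $(X,Y)$ have gap $\gamma\ge0$ on $I$, and let $I'\subseteq I$. Let $X_t$ and $Y_t$ consist of the members having level $t$ on $I'$. Suppose that, for $0\le c\le\gamma$, every pair $(X_t,Y_{t+c})$ is separated in $p_c$ passes. Then $(X,Y)$ is separated in $2+\sum_cp_c$ passes.*

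*Proof.* Use one pass to set the pointer to $|v_{I'}|$. For $c=0,\dots,\gamma$ make the move $t\leftarrow t-1+f_{c,t}(v)$, where $f_{c,t}$ separates $(X_t,Y_{t+c})$. On $x\in X$ the pointer stays fixed. On $y\in Y$ it equals $|y_{I'}|-c$ before move $c$, and so it falls at every move. A last pass adds $|v_{I\setminus I'}|$. The result is $a$ on $X$ and $a-1$ on $Y$, where $a$ is the level of $X$ on $I$. ■

The pair $(X_t,Y_{t+c})$ has gap $c$ on $I'$ and gap $\gamma-c$ on $I\setminus I'$. Splitting off one coordinate at a time has two consequences.

**(a)** At a cost of $2|I|$ additional passes, a pair with gap 0 on $I$ reduces to pairs whose members all agree on $I$.

**(b)** If a pair has gap 1 on $I$ and $x_I\not\le y_I$ throughout, it is separated in $O(|I|^2)$ passes. Indeed, the case $c=0$ is the same problem with one coordinate fewer. In the case $c=1$, (a) leads in $O(|I|)$ passes to pairs with $x_I\le y_I$, and these have an empty side. So does the original pair when $|I|=1$.

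Next we speed up the cheap moves of Proposition 3.3. Related binary searches appear in Hrubeš and Pudlák (2018) and Gläser and Pfetsch (2023).

**PROPOSITION 4.3.** *Suppose that $(X,Y)$ has gap 1 on $I$, and that the hypotheses of Proposition 3.3 hold with $\lambda=1$. Then $(X,Y)$ is separated in $p+O(n^3)$ passes.*

*Proof.* Put $X_t=Y_t=\emptyset$ for $K\le t<2^n$. For any set $T$ of indices, (b) provides a test $e_T$ taking $O(n^2)$ passes, which is 0 on $\bigcup_{t\in T}Y_t$ and 1 on $X\setminus\bigcup_{t\in T}X_t$. We use these tests through Proposition 3.1.

First let the state be a dyadic interval of indices, initially all of $[0,2^n)$. Repeat the following $n$ times. With $T$ the lower half of the interval, pass to the upper half if $e_T(v)=1$ and to the lower half otherwise. On $Y_t$ the least index of the interval never exceeds $t$. On $X_t$ its greatest index never falls below $t$. A member of $X$ lying in no $X_t$ ends at $2^n-1$.

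Next make one expensive move. The pointer is now at most $t$ on $Y_t$. On $X$ it is positive, and on $X_t$ it exceeds $t$.

Finally perform stages $j=0,\dots,n-1$. At stage $j$ the pointer $r$ is a multiple of $2^j$ in $[0,2^n]$. An even multiple is left alone. For an odd multiple take $T=[r,r+2^j)$, and move to $r+2^j$ if $e_T(v)=1$ and to $r-2^j$ otherwise. This map is nondecreasing in $(r,e_T(v))$.

On $X$ the pointer never falls, so it ends at $2^n$. On $Y_t$ it rises only if $t\notin T$, in which case $r+2^j\le t$. Thus it stays at most $t<2^n$, and ends at 0. ■

**PROPOSITION 4.4.** *There is a constant $C$ such that, for $1\le g\le n/4$,*
$$S(n,g,\infty)\le n^C\Big(C\,\frac ng\log\frac ng\Big)^{g/2}.$$

*Proof.* Divide the ones and the zeros by level. By Proposition 3.2 this costs a factor $O(n)$. A pair with negative gap is separated by counting, so we consider a pair with gap $\gamma\in[0,g]$ on the set of all coordinates. By appending zeros we may assume that $n$ is a power of two.

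Starting from the whole interval of coordinates, use Proposition 4.2 to halve an interval whose gap is at least 2, for as long as there is one. A case in which some gap exceeds the length of its interval has an empty side and costs one pass. Every other case leads to at least one *outcome*. This consists of intervals $I_1,\dots,I_\gamma$ of gap 1, with gap 0 on the remaining coordinates. At most $n$ halvings precede an outcome, so the halving adds $O(n^2)$ passes per outcome.

Fix an outcome, and let $\Pi=\prod_j|I_j|$. Divide its intervals greedily into two groups whose products of lengths, $K$ and $K'$, are within a factor $n$ of each other. Then $K,K'\le\sqrt{n\Pi}$.

Colour a string $u$ on $I_j$ by $\sum_{i\in I_j}iu_i \bmod |I_j|$. Each string has at most one upper neighbour and at most one lower neighbour of each colour. Divide $Y$ by its colours on the first group and $X$ by its colours on the second. For each pair of parts, apply Proposition 4.3 or its dual to each $I_j$, and then apply (a) to the remaining coordinates. This leaves pairs with $x\le y$ throughout, which have an empty side. The cost is $O(n^4)$ passes. By Proposition 3.2 the outcome costs $O(n^5\sqrt\Pi)$ passes.

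It remains to bound the sum $F_\gamma(n)$ of $\sqrt\Pi$ over all outcomes. We have $F_0(m)=1$ and $F_1(m)=\sqrt m$. For $\gamma\ge2$ we have $F_\gamma(1)=0$ and
$$F_\gamma(2m)=\sum_{c=0}^{\gamma}F_c(m)F_{\gamma-c}(m).$$
Let $\mu\ge4$ be the largest power of two not exceeding $n/g$, and put $z=(4\mu\log\mu)^{-1/2}$. Write
$$G_m=\sum_\gamma F_\gamma(m)z^\gamma=1+z\sqrt m+m\rho_m.$$
Then $\rho_1=0$ and $2m\rho_{2m}=2m\rho_m+(z\sqrt m+m\rho_m)^2$, so that
$$\rho_{2m}\le\rho_m+z^2+m\rho_m^2.$$
By induction over the powers of two $m\le\mu$,
$$\rho_m\le z^2\log\mu+\frac{\mu}{(2\mu)^2}=\frac1{2\mu}.$$
Hence $G_\mu\le2$. Since $G_{2m}\le G_m^2$, we obtain $G_n\le2^{n/\mu}\le4^g$. Therefore $F_\gamma(n)\le4^g(4\mu\log\mu)^{g/2}$, as required. ■

## 5. LOWER BOUNDS

### 5.1. Limited Accuracy

Here ordinary counting suffices.

**PROPOSITION 5.1.** *For $g\ge0$ and $1\le b\le n$ we have $S(n,g,b)=\Omega(2^{n-b}/n^{3/2})$.*

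*Proof.* Consider a network of accuracy $b$ and size $s\le2^n$. Each edge, with its weight, is described by $O(n)$ bits. Weighted sums are integers below $s4^b$, so each activation function is described by $2^b$ thresholds of $O(n)$ bits. Such networks therefore compute at most $2^{O(sn2^b)}$ functions. There are $2^{\Omega(2^n/\sqrt n)}$ slice functions on the middle level, and all have gap at most 0. ■

### 5.2. Unlimited Accuracy

We need to know that a small set has few incidences with a higher level. The eigenvalue estimate below is of a standard kind. The orientation argument is as in Hayes (2006), and sharper estimates for the cube are given by Bollobás, Lee and Letzter (2018).

**PROPOSITION 5.2.** *Let $Q$ be a set of at most $K$ vectors of level $a$, and $Z$ a set of vectors of level $a+g$. Put*
$$D=\binom{n-a}g,\qquad L=\log(2^gDK),\qquad\Lambda=\frac{(4nL)^{g/2}}{g!}.$$
*Then at most $\Lambda\sqrt{|Q||Z|}$ pairs $(x,y)\in Q\times Z$ satisfy $x\le y$.*

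*Proof.* Let $W$ consist of the vectors that lie between the two members of such a pair. Then $|W|\le2^L$. Any $k$ vertices of the cube span at most $\frac12k\log k$ edges (Hart, 1976). So we can delete the vertices of $W$ one at a time, each having at most $L$ remaining neighbours when it is deleted.

The adjacency matrix of the subgraph induced by $W$ can therefore be written as $A=B+B^{\mathsf T}$, where $B$ is nonnegative with row sums at most $L$ and column sums at most $n$. Hence $\|A\|\le2\sqrt{nL}$.

Each pair $x\le y$ gives $g!$ walks of length $g$ within $W$. The total number of such walks from $Q$ to $Z$ is at most $\|A\|^g\sqrt{|Q||Z|}$. ■

We cannot count circuits with real values, so we count short records of them. A record will not determine the function, but it will confine certain zeros to half of their level. The argument uses $\epsilon$-nets (Haussler & Welzl, 1987). It is similar in spirit to the containers of Kleitman and Winston (1982) and the cell sampling of Panigrahy, Talwar and Wieder (2010).

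**PROPOSITION 5.3.** *There is a constant $C$ such that, for $1\le g\le n/4$, some monotone function of gap at most $g$ requires monotone real circuits with at least*
$$n^{-C}\Big(\frac{n}{Cg\log(n/g)}\Big)^{g/2}$$
*gates.*

*Proof.* By increasing $C$ we may assume that $n$ is large and $2\le g\le n/20$. Replacing $g$ by $g-1$ loses at most a factor $\sqrt n$, so it suffices to treat $1\le g\le n/20$ with $a=(n-g)/2$ an integer.

Levels $a$ and $a+g$ each have $N=\binom na$ members. Every member of one is comparable with $D=\binom{a+g}g$ members of the other. Put
$$K=400n^2D^2,\qquad h=\Big\lfloor\frac N{4D}\Big\rfloor,\qquad s=\frac D{4(n+1)^3\Lambda},$$
with $L$ and $\Lambda$ as in Proposition 5.2. Since $D\le2^{0.29n}$ and $N\ge2^{0.9n}$, we have $K\le N$. Since $L\ge g$, we have $\Lambda\ge1$ and $s\le D$. Finally $D\ge(n/4)^g/g!$, so
$$s\ge\frac1{4(n+1)^3}\Big(\frac n{64L}\Big)^{g/2},\qquad L=O\big(g\log(n/g)\big).$$
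It is therefore enough to find a function requiring more than $s$ gates.

For a list $\mathcal H$ of $h$ vectors of level $a+g$, define $f_{\mathcal H}(v)=0$ if $|v|<a$ or $v\le y$ for some $y\in\mathcal H$, and $f_{\mathcal H}(v)=1$ otherwise. This function is monotone and has gap at most $g$. Suppose that every $f_{\mathcal H}$ has a circuit with at most $s$ gates.

*Proposed values.* Fix $\mathcal H$ and such a circuit, with its output last and its constants absorbed into the gates. Let $X$ be the set of ones of $f_{\mathcal H}$ on level $a$. At most $hD\le N/4$ vectors of that level lie outside $X$.

Replace the values of each node $u$ by their ranks, so that $u(v)\in\{0,\dots,2^n-1\}$. Inputs and output keep the values 0 and 1. Let $\theta$ assign a number in the same range to every node. For a gate $u$ with predecessors $u_1,u_2$ put
$$V_u(\theta)=\{x\in X:\ u_1(x)\le\theta_{u_1},\ u_2(x)\le\theta_{u_2},\ u(x)>\theta_u\}.\tag{3}$$
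Say that $\theta$ *fits* $y$ if it agrees with $y$ on the inputs and is 0 on the output. We use two facts.

(i) If $\theta$ fits $y$, then every $x\in X$ with $x\le y$ lies in some $V_u(\theta)$. To see this, take the first node with $u(x)>\theta_u$. The output satisfies this inequality, and no input does.

(ii) If $y\in\mathcal H$, the true values $\theta_u=u(y)$ fit $y$. By monotonicity of the gates, they make every $V_u(\theta)$ empty.

*The record.* A gate has at most $2^{3n}$ sets of the form (3). A random sample of $\nu=\lceil3nN/K\rceil$ members of $X$ misses a given set of more than $K$ members with probability at most $e^{-3n}$. For each gate we can therefore fix a sample that meets all its sets of more than $K$ members.

The *record* lists, for each gate $u$, its predecessors and the triples $(u_1(x),u_2(x),u(x))$ for $x$ in its sample. Its length in bits is at most
$$6n\nu s\le24n^2sN/K\le0.06N/D.$$
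As $N/D\ge400$, there are fewer than $2^h$ possible records.

Call a vector $y$ of level $a+g$ *plausible* if some $\theta$ fitting $y$ has the property that no recorded triple satisfies the inequalities in (3) for its gate. Plausibility depends only on the record. By (ii), every member of $\mathcal H$ is plausible.

*At most $N/2$ vectors are plausible.* For each plausible $y$ fix a witness $\theta^y$. By the choice of samples, $|V_u(\theta^y)|\le K$ for every gate $u$. We bound, for one gate $u$, the number of pairs $(x,y)$ with $y$ plausible, $x\le y$ and $x\in V_u(\theta^y)$.

An initial or final segment of $\{0,\dots,2^n-1\}$ is a disjoint union of dyadic intervals of distinct lengths. Thus the three conditions in (3) define a disjoint union of dyadic boxes, with at most one box for each of the $(n+1)^3$ triples of side lengths.

Fix a triple of side lengths. The boxes of that shape partition $X$ into classes. Each plausible $y$ selects at most one class $Q$, and that class has at most $K$ members because it lies in $V_u(\theta^y)$. Let $Z_Q$ be the set of $y$ that select $Q$. By Proposition 5.2 and the Cauchy–Schwarz inequality, this shape accounts for at most
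$$\sum_Q\Lambda\sqrt{|Q||Z_Q|}\le\Lambda N$$
pairs.

Now sum over shapes and gates, and apply (i). There are at most $s(n+1)^3\Lambda N=DN/4$ pairs $x\le y$ with $x\in X$ and $y$ plausible. The vectors of level $a$ outside $X$ contribute at most $DN/4$ further pairs. Each plausible $y$ lies in exactly $D$ pairs, so at most $N/2$ vectors are plausible.

*Counting.* Each record that occurs can arise from at most $(N/2)^h$ lists $\mathcal H$. There are $N^h$ lists and fewer than $2^h$ records, which is a contradiction. ■

## 6. COMPLEXITY RESULTS

We begin with unlimited accuracy.

**THEOREM 6.1.** *For $1\le g\le n/4$,*
$$\log S(n,g,\infty)=\frac g2\log\frac ng+O\Big(g\log\log\frac ng+\log n\Big).$$
*In particular, $S(n,g,\infty)=\binom ng^{1/2+o(1)}$ if $g\to\infty$ and $g=o(n)$. For fixed $g$ and large $n$, $S(n,g,\infty)=n^{g/2\pm O(1)}$ with an absolute constant in the exponent. The same estimates hold for the worst-case size of monotone real circuits.*

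*Proof.* Propositions 4.4 and 5.3 give the first estimate in both models, since a network converts to a monotone real circuit without increase in size. The other estimates follow from it, using $\log\binom ng=(1+o(1))g\log(n/g)$ for $g=o(n)$. ■

For limited accuracy we first note that, for all $g\ge0$ and $1\le b\le\infty$,
$$S(n,g,b)\le2^{O(\sqrt{n\log n})}\max\{2^{n-b},\sqrt R\}.\tag{4}$$
Take $E\ge4$ as in Proposition 4.1. If $2^b<E$, use the monotone disjunctive normal form, which has accuracy 1 and size $O(n2^n)=O(nE2^{n-b})$. Otherwise apply Proposition 4.1 with $P=\max\{\sqrt R,E2^{n-b}\}\le2^n$. The resulting program has width at most $2^b$, which proves (4).

**THEOREM 6.2.** *Suppose that $\sqrt n\le g=o(n)$. Then, uniformly for $1\le b\le\infty$,*
$$\log S(n,g,b)=(1+o(1))\max\Big\{n-b,\ \tfrac12\log\binom ng\Big\}.$$

*Proof.* For large $n$ we have $R\le\binom ng$ and $\log\binom ng\ge\frac12\sqrt n\log n$. Hence $\sqrt{n\log n}=o(\log\binom ng)$, and (4) gives the upper bound. The lower bound follows from Proposition 5.1 and Theorem 6.1, because $S(n,g,b)\ge S(n,g,\infty)$. ■

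Finally we drop the restriction on the gap.

**THEOREM 6.3.** *For $1\le b\le(1-\frac12\log\varphi)n$, and in particular for $1\le b\le0.65n$,*
$$\log S(n,b)=n-b+O(\sqrt{n\log n}).$$
*Moreover,*
$$2^{\Omega(n)}\le S(n,\infty)\le\varphi^{n/2+o(n)}.$$
*Every monotone boolean function therefore has a monotone real circuit of size $O(1.273^n)$.*

*Proof.* In the stated range, $2^{n-b}\ge\varphi^{n/2}\ge\sqrt R$. The first claim follows from (4) and Proposition 5.1. The upper bound on $S(n,\infty)$ is (4) with $b=\infty$. The lower bound is Proposition 5.3 with $g=\lfloor\epsilon n\rfloor$ for a sufficiently small constant $\epsilon>0$. ■

## 7. CONCLUSIONS

For functions of gap at most $g$, where $\sqrt n\le g=o(n)$, we have determined the worst-case exchange between accuracy and size to first order in the exponent. Size halves with each bit until $b$ is about $n-\frac12\log\binom ng$, and beyond that point the exponent does not depend on accuracy. When size is measured by edges, fan-in has no effect on this law.

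Theorem 6.3 also limits lower bound methods. Although most monotone functions require boolean circuits of size $2^{n-o(n)}$, no argument that applies equally to monotone real circuits can prove a bound beyond $O(1.273^n)$.

Three limitations remain. First, our results concern the hardest function in a class, and the hard functions are not explicit. Second, our networks are deep, so the results do not separate the polylogarithmic depth classes of Shawe-Taylor, Anthony and Kern. It would be interesting to know how much of the saving in Proposition 3.2 survives at small depth. Third, for the class of all monotone functions we know that the law $2^{n-b+o(n)}$ holds up to $b=0.65n$ and fails before $b=(1-\epsilon)n$ for some $\epsilon>0$. The point at which it fails is open.

## REFERENCES

Applebaum, B., Beimel, A., Nir, O., Peter, N., & Pitassi, T. (2022). Secret sharing, slice formulas, and monotone real circuits. *Proceedings 13th Innovations in Theoretical Computer Science Conference*.

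Applebaum, B., & Nir, O. (2021). Upslices, downslices, and secret-sharing with complexity of $1.5^n$. *Proceedings CRYPTO 2021*.

Bollobás, B., Lee, J., & Letzter, S. (2018). Eigenvalues of subgraphs of the cube. *European Journal of Combinatorics*, 70, 125–148.

Gläser, M., & Pfetsch, M. E. (2023). Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.

Haken, A., & Cook, S. A. (1999). An exponential lower bound for the size of monotone real circuits. *Journal of Computer and System Sciences*, 58, 326–335.

Hart, S. (1976). A note on the edges of the $n$-cube. *Discrete Mathematics*, 14, 157–163.

Haussler, D., & Welzl, E. (1987). $\epsilon$-nets and simplex range queries. *Discrete and Computational Geometry*, 2, 127–151.

Hayes, T. P. (2006). A simple condition implying rapid mixing of single-site dynamics on spin systems. *Proceedings 47th IEEE FOCS*.

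Hrubeš, P., & Pudlák, P. (2018). A note on monotone real circuits. *Information Processing Letters*, 131, 15–19.

Karchmer, M., & Wigderson, A. (1990). Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3, 255–265.

Kleitman, D. J., & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 167–172.

Liu, T., & Vaikuntanathan, V. (2018). Breaking the circuit-size barrier in secret sharing. *Proceedings 50th ACM Symposium on Theory of Computing*, 699–708.

Meka, R., & Zuckerman, D. (2013). Pseudorandom generators for polynomial threshold functions. *SIAM Journal on Computing*, 42, 1275–1301.

Panigrahy, R., Talwar, K., & Wieder, U. (2010). Lower bounds on near neighbor search via metric expansion. *Proceedings 51st IEEE FOCS*, 805–814.

Pippenger, N. (1978). The complexity of monotone boolean functions. *Mathematical Systems Theory*, 11, 289–316.

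Pudlák, P. (1997). Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62, 981–998.

Rosenbloom, A. (1997). Monotone real circuits are more powerful than monotone boolean circuits. *Information Processing Letters*, 61, 161–164.

Shawe-Taylor, J. S., Anthony, M. H. G., & Kern, W. (1992). Classes of feedforward neural networks and their circuit complexity. *Neural Networks*, 5, 971–977.

Slepian, D., & Wolf, J. K. (1973). Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 19, 471–480.
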